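# Universally consistent interpolation for vertex classification on latent position graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a latent position graph on $n$ vertices, $m$ of them labeled, whose link function is a universal kernel with values in $(0,1)$. When the dimension $d$ of the adjacency spectral embedding is much larger than $m$, an unconstrained linear classifier can reproduce every label, however noisy. We determine when the smallest such classifier is nevertheless universally consistent. Suppose that $m\to\infty$ and $m\log^3(en/d)=o(d)$. Then minimum-norm least squares and the hard-margin support vector machine are universally consistent for all such link functions if and only if $\liminf d/\sqrt n>0$ and $d=o(m\sqrt n)$. The regularization comes from the noise in the edges: the same classifiers can be inconsistent when given the true feature map. The main tool is a lower bound of order $d/\sqrt n$ on the smallest eigenvalue of the Gram matrix of the embedded labeled vertices.

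## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. from a distribution $F_{X,Y}$ on $\mathcal X\times\{-1,1\}$, with Bayes error $L^*$. A classification rule is *universally consistent* if its probability of error tends to $L^*$ whatever $F_{X,Y}$ is. The classical examples smooth the labels, either by averaging over many neighbors [17] or by penalizing a norm [16].

Suppose now that the $X_i$ are hidden. We see a graph on $n$ vertices in which $i$ and $j$ are adjacent with probability $\kappa(X_i,X_j)$, together with the labels of $m$ vertices. Tang, Sussman and Priebe [21] proposed embedding the graph in $\mathbb R^d$ and minimizing a convex surrogate of the 0–1 loss over linear classifiers. They proved universal consistency when $\kappa$ is a universal kernel. Their theorem has two safeguards that are absent from their algorithm: the coefficient vector is confined to a ball, and an eigengap rule keeps $d$ small. They point out that their argument does not allow $d$ to be fixed beforehand.

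We ask what happens when both safeguards are removed. A graph offers far more eigenvectors than it has labels when $m\ll n$, and unconstrained minimization then leads to the following procedure.

> **Algorithm 1** (Interpolating vertex classifier, with a fixed $\nu\in[1,\infty]$)
>
> **Input:** the adjacency matrix $\mathbf A$, the labels of $T=\{1,\dots,m\}$, and $d\le n$.
>
> *Step 1.* Let the $k$th column of $\mathbf Z\in\mathbb R^{n\times d}$ be the $k$th unit eigenvector of $\mathbf A$ multiplied by $\max\{\lambda_k(\mathbf A),0\}^{1/2}$, where $\lambda_1\ge\lambda_2\ge\cdots$. Call its rows $Z_1,\dots,Z_n$.
>
> *Step 2.* Let $\hat w$ minimize $\|w\|$ subject to $1\le Y_i\langle w,Z_i\rangle\le\nu$ for all $i\in T$. Put $\hat w=0$ if this is infeasible.
>
> **Output:** $\hat Y_j=\operatorname{sign}\hat f_j$ for $j\notin T$, where $\hat f_j=\langle\hat w,Z_j\rangle$.

The case $\nu=1$ is minimum-norm least squares, and $\nu=\infty$ is the hard-margin support vector machine. More generally, if a convex loss $\varphi$ with $\varphi'(0)<0$ attains its minimum, it does so on an interval with endpoints $t_0>0$ and $\nu t_0$. When Step 2 is feasible, $t_0\hat w$ is then the smallest minimizer of the empirical $\varphi$-risk. For the logistic and exponential losses, gradient descent with small steps converges in direction to the solution with $\nu=\infty$ [15].

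Throughout, $m=m_n$ and $d=d_n\le n$ are deterministic and lie in the overparameterized range

$$m\to\infty,\qquad m\log^3(en/d)=o(d).\tag{1.1}$$

**Theorem 1.1.** *Assume (1.1). Algorithm 1 is universally consistent for every universal link function with values in $(0,1)$ on a compact metric space if and only if*

$$\liminf_{n\to\infty}\frac d{\sqrt n}>0\qquad\text{and}\qquad\frac d{m\sqrt n}\to0.\tag{1.2}$$

For example, $d=\lceil\sqrt{mn}\,\rceil$ works whenever $m\to\infty$ and $m=o(n)$. Taking $d=n$ keeps every positive eigenvalue and leaves nothing to tune. For $m\to\infty$ and $m=o(n)$, this rule is universally consistent exactly when $m/\sqrt n\to\infty$.

The theorem cannot be obtained by showing that $Z_i$ is close to the feature vector $\Phi(X_i)$. We will see that $\|Z_i\|\to\infty$ when $d/\sqrt n\to\infty$. Moreover, the feature vectors themselves can fail. Take $\kappa(x,x')=\frac12e^{-|x-x'|}$, $X$ uniform on $[0,1]$, and $Y$ independent of $X$ with $\mathbb P[Y=-1]=1/4$. Run on the $\Phi(X_i)$, Step 2 returns a function satisfying $f''=f$ between consecutive labeled points. This function is negative between any two consecutive negative labels, so the rule is inconsistent. The noisy graph succeeds here where the true feature map fails.

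Section 2 sets out the framework. Section 3 proves that the embedded labeled vertices are well conditioned. Sections 4 and 5 prove the sufficiency and the necessity of (1.2). We treat dense graphs only, and we make no claim outside the range (1.1).

## 2. Framework

Let $\mathcal X$ be a compact metric space and $\kappa$ a continuous positive definite kernel with $\theta\le\kappa\le1-\theta$, where $\theta>0$. The Gaussian, exponential and inverse multiquadric kernels qualify after multiplication by a constant. Some such assumption is needed, since noisy labels cannot be interpolated on a complete graph.

Put $\mathbf K=(\kappa(X_i,X_j))_{i,j\le n}$. Given the $(X_i,Y_i)$, the matrix $\mathbf A$ is symmetric and hollow, with independent Bernoulli$(\mathbf K_{ij})$ entries above the diagonal. Consistency means $\mathbb P[\hat Y_n\ne Y_n]\to L^*$. In Step 1 we choose an orthonormal basis of each eigenspace uniformly at random, so the triples $(X_i,Y_i,Z_i)$ are exchangeable. We write

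$$\mathbf G=\mathbf Z\mathbf Z^\top,\qquad\tau=d/\sqrt n.$$

A subscript $T$ restricts a vector, or the rows of a matrix, to $T$, and $TT$ denotes a principal submatrix. Unless stated otherwise, positive constants $c,C$ depend only on $\theta$. "With high probability" means with probability tending to one, and all results may be read along subsequences. Note that (1.1) gives $m=o(d)$ and $d/\log n\to\infty$.

Let $F$ be the law of $X_1$, and let $\mathscr K$ be the integral operator of $\kappa$ on $L^2(F)$. Let $\Phi$ be its Mercer feature map and $\Phi_r$ the first $r$ coordinates of $\Phi$. By Mercer's theorem [21, Theorem 2.1],

$$\alpha_r:=\sup_{x\in\operatorname{supp}F}\big(\kappa(x,x)-\|\Phi_r(x)\|^2\big)\to0.$$

Thus $\mathbf K$ is the sum of a matrix of rank at most $r$ and a positive semidefinite matrix of trace at most $n\alpha_r$. If $s$ denotes the number of eigenvalues of $\mathbf K$ exceeding $\sqrt n$, then almost surely

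$$\sum_{k>r}\lambda_k(\mathbf K)\le n\alpha_r,\qquad s\le\min_r\,(r+\alpha_r\sqrt n)=o(\sqrt n).\tag{2.1}$$

The kernel is *universal* if its reproducing kernel Hilbert space is dense in the continuous functions on $\mathcal X$. In that case $\mathscr K$ is injective and so has dense range.

Let $\mathbf E=\mathbf A-\mathbf K$. There is an absolute constant $C_0\ge1$ such that $\Omega=\{\|\mathbf E\|\le C_0\sqrt n\}$ holds with high probability [23, Corollary 4.4.8]. In the proofs we set $\mathbf Z=0$ off $\Omega$. This preserves exchangeability and changes probabilities by $o(1)$. Weyl's inequality gives

$$\operatorname{tr}\mathbf G\le n(1+C_0\tau),\qquad\text{and}\qquad\|\mathbf G-\mathbf K\|\le3C_0\sqrt n\ \text{ on }\Omega\text{ if }s\le d.\tag{2.2}$$

For the second bound, note that the eigenvalues of $\mathbf A$ omitted from $\mathbf G$ lie in $[-C_0\sqrt n,2C_0\sqrt n]$. We also have $\|\mathbf G\|\le\|\mathbf A\|\le n-1$.

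### 2.1. Related work

The consistency theorems in [18, 21] rest on accurate estimation of the latent positions or the feature map. Estimation for kernels of infinite rank was developed further by Lei [8] and by Tang and Cape [20]. Taing and Levin [19] study embeddings with too many dimensions. For low-rank signals and noise of equal variances, they bound the entries of the surplus eigenvectors, which yields consistent estimation for $d$ up to $\sqrt n$ divided by logarithms. Our positive result begins at $d\asymp\sqrt n$.

That many weak features can act as a ridge penalty is the central idea in the theory of benign overfitting [2, 9]. For maximum-margin classification see [10], and especially Shamir [13], who relates the maximum-margin rule to a weighted squared hinge loss. Interpolation with a fixed Laplace kernel is inconsistent for regression [11]. Haas et al. [5] restore consistency by deliberately adding a narrow spike to a universal kernel. The mechanism behind Theorem 1.1 is the same, but these works have independent training vectors. The $Z_i$ are dependent, and most of their coordinates come from eigenvectors with no population counterpart. On graphs, interpolating Laplacian methods are discussed in [3], and double descent for graph convolution networks on contextual block models is studied in [14].

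Theorem 3.1 below is a form of eigenvector delocalization. No-gaps delocalization [12] bounds from below the mass of one eigenvector on a large set of coordinates. We need to bound from below the mass of every vector supported on $T$ in a spectral subspace, and upper bounds on eigenvector entries do not give this. The local law of [1] assumes centered entries and a bounded solution of the self-consistent equation, neither of which we can assume for arbitrary $F$. Our proof uses no local law.

## 3. Conditioning of the estimated vectors

The following theorem does not require $\kappa$ to be universal.

**Theorem 3.1.** *Assume (1.1), and suppose that $s$ is bounded by a deterministic sequence that is $o(d)$. There is a constant $c_*>0$, depending only on $\theta$, such that with high probability*

$$\mathbf G_{TT}\succeq c_*\tau\,\mathbf I.$$

By (2.1), the condition on $s$ is automatic when $\liminf\tau>0$. In that case (2.2) shows that the order $\tau$ is optimal. We will mostly use the following consequence, obtained by taking $w=\mathbf Z_T^\top\mathbf G_{TT}^{-1}e$:

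$$\text{every }e\in\mathbb R^m\text{ equals }\mathbf Z_Tw\text{ for some }w\text{ with }\|w\|^2\le\|e\|^2/(c_*\tau).\tag{3.1}$$

Let $\mathbf A',\mathbf K',\mathbf E'$ be the principal submatrices on the unlabeled vertices. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf A'$, with orthonormal eigenvectors $u_k$. Let $\mathbf B$ be the $(n-m)\times m$ block of $\mathbf A$ joining unlabeled to labeled vertices. Given the $X_i$ and $\mathbf A'$, the entries of $\mathbf B$ are independent.

In outline, the proof bounds $x^\top\mathbf G_{TT}x$ from below by a multiple of $\sum_k(u_k^\top\mathbf By_k)^2$. The vectors $y_k$ depend on $\mathbf B$. However, they are values of one analytic function, so they have few degrees of freedom and a union bound applies. We need a standard small-ball estimate and two facts about $\mathbf A'$, whose proofs are in the Appendix.

**Lemma 3.2.** *Let $b$ have independent Bernoulli coordinates with means in $[\theta,1-\theta]$, and let $v_1,\dots,v_N$ be fixed orthonormal vectors. Then*

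$$\mathbb P\Big[\sum_k\langle v_k,b\rangle^2\le\theta N/8\Big]\le Ce^{-cN}.$$

**Proposition 3.3.** *Under the hypotheses of Theorem 3.1, there are constants $c_1\in(0,\frac12]$ and $c_2>0$, depending only on $\theta$, for which the following hold with $N=\lfloor c_1d/3\rfloor$.*

(a) *With high probability, $\mu_{3N}\ge c_1\sqrt n$, $\ \mu_{2N}-\mu_{3N}\ge c_2\tau$ and $\mu_N\le2C_0\sqrt n$.*

(b) *The matrix $\mathbf U$ with columns $u_{N+1},\dots,u_{2N}$ satisfies $\|\mathbf U^\top\mathbf B\|=O_P(\sqrt n)$.*

The next lemma passes from the eigenvectors of $\mathbf A'$ to those of $\mathbf A$ without using an eigengap.

**Lemma 3.4.** *Let $\boldsymbol\Pi$ be the spectral projection of $\mathbf A$ for $(a,\infty)$. Let $x\in\mathbb R^n$ be supported on $T$, and put $q=x-\boldsymbol\Pi x$. For $\mu>a$ define*

$$y(\mu)=\sqrt n\,\big[(\mu-\mathbf A)^{-1}q\big]_T,$$

*where the inverse is taken on the range of $\mathbf I-\boldsymbol\Pi$. Then*

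$$n\|\boldsymbol\Pi x\|^2\ge\sum_{k:\,\mu_k>a}\big(u_k^\top\mathbf B\,y(\mu_k)\big)^2,\qquad\langle x_T,y(\mu)\rangle\ge\frac{\sqrt n\,\|q\|^2}{\mu-\lambda_n(\mathbf A)},$$

*the second inequality holding for $a\ge\lambda_n(\mathbf A)$.*

*Proof.* Extend $u_k$ by zero on $T$. Then $(\mu_k-\mathbf A)u_k$ vanishes off $T$ and equals $-\mathbf B^\top u_k$ on $T$. Put $v=(\mu_k-\mathbf A)^{-1}q$. Since $u_k\perp x$,

$$\langle u_k,\boldsymbol\Pi x\rangle=-\langle u_k,q\rangle=-\langle(\mu_k-\mathbf A)u_k,v\rangle=u_k^\top\mathbf Bv_T.$$

Bessel's inequality gives the first claim. The second follows from $\langle x_T,y(\mu)\rangle=\sqrt n\,q^\top(\mu-\mathbf A)^{-1}q$. ∎

*Proof of Theorem 3.1.* Fix $L\ge1$. We work on the event where $\Omega$ and Proposition 3.3(a) hold and $\|\mathbf U^\top\mathbf B\|\le L\sqrt n$. Our constant $c_*$ will not depend on $L$, so by Proposition 3.3(b) we may let $L\to\infty$ at the end.

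Take $a=\mu_{3N}$ in Lemma 3.4. By interlacing, $\mathbf A$ has fewer than $3N+m\le d$ eigenvalues above $a$. Hence $\mathbf G\succeq c_1\sqrt n\,\boldsymbol\Pi$, and it suffices to show that

$$n\|\boldsymbol\Pi x\|^2\ge cd\quad\text{for all unit vectors }x\text{ supported on }T.\tag{3.2}$$

We may assume $\|q\|^2\ge1/2$, since (3.2) is otherwise immediate. For $k\in\mathcal I=\{N+1,\dots,2N\}$, the vectors $y_k=y(\mu_k)$ then satisfy $\|y_k\|\ge1/(6C_0)$.

*Expansion.* Let $\Lambda=\log(en/d)$ and $\ell_j=2^jc_2\tau$. For $k\in\mathcal I$ we have $\mu_k-a\in[c_2\tau,2C_0\sqrt n]$. So $\mathcal I$ is partitioned by the sets

$$\mathcal I_j=\{k\in\mathcal I:\ell_j/2\le\mu_k-a<\ell_j\},\qquad1\le j\le J,$$

where $J\le C\Lambda$. For $k\in\mathcal I_j$ put $t_k=1-(\mu_k-a)/\ell_j\in(0,\frac12]$. On the range of $\mathbf I-\boldsymbol\Pi$ we have $a+\ell_j-\mathbf A\succeq\ell_j\mathbf I$. A geometric series therefore gives

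$$y_k=\sum_{p\ge0}t_k^p\,z_{jp},\qquad z_{jp}=\sqrt n\,\ell_j^{\,p}\big[(a+\ell_j-\mathbf A)^{-p-1}q\big]_T,\qquad\|z_{jp}\|\le M:=\frac n{c_2d}.$$

*Discretization.* Let $\delta=\delta_0d/n$, where the small constant $\delta_0=\delta_0(\theta,L)$ is chosen below. Let $R=\lceil\log_2(M/\delta)\rceil$. Fix a $\delta$-net of the ball of radius $M$ in $\mathbb R^m$, with at most $(1+2M/\delta)^m$ points. Consider all systems $(\tilde y_k)_{k\in\mathcal I}$ of the form

$$\tilde y_k=\sum_{p=0}^Rt_k^p\,\tilde z_{jp}\quad(k\in\mathcal I_j),$$

with all $\tilde z_{jp}$ in the net and $\min_k\|\tilde y_k\|\ge1/(12C_0)$. This collection depends only on $\mathbf A'$. The logarithm of its size is at most

$$J(R+1)\,m\log(1+2M/\delta)=O(m\Lambda^3)=o(d).$$

For each system, the matrices $u_k\tilde y_k^\top/\|\tilde y_k\|$ are orthonormal in the Frobenius inner product. Apply Lemma 3.2 to $\mathbf B$, conditionally on the $X_i$ and $\mathbf A'$, and take a union bound. With high probability, every system satisfies

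$$\sum_{k\in\mathcal I}(u_k^\top\mathbf B\tilde y_k)^2\ge c_3d,\tag{3.3}$$

where $c_3$ depends only on $\theta$.

*Approximation.* Given $x$, let $\tilde z_{jp}$ be a net point nearest to $z_{jp}$. For $k\in\mathcal I_j$ we can write $y_k-\tilde y_k=\sum_pt_k^pe_{jp}$, with

$$\sum_p2^{-p}\|e_{jp}\|\le2\delta+2^{-R}M\le3\delta.$$

If $\delta_0\le1/(36C_0)$, then $(\tilde y_k)$ belongs to our collection. By Minkowski's inequality on each $\mathcal I_j$,

$$\sum_{k\in\mathcal I}\big(u_k^\top\mathbf B(y_k-\tilde y_k)\big)^2\le J(3\delta L\sqrt n)^2\le C\delta_0^2L^2d,$$

where we used $\Lambda d/n\le1$. Choose $\delta_0$ so that the right side is at most $c_3d/4$. Then (3.3) and Lemma 3.4 give (3.2) with constant $c_3/4$. ∎

## 4. Universally consistent interpolation

Write $f^*(x)=\mathbb E[Y\mid X=x]$, and let $\bar f_j$ be $\hat f_j$ clipped to $[-1,1]$. The sufficiency half of Theorem 1.1 holds in the following stronger form.

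**Theorem 4.1.** *Let $\kappa$ be universal, and assume (1.1) and (1.2). For every $F_{X,Y}$, Step 2 of Algorithm 1 is feasible with high probability, and*

$$\mathbb E\big(\bar f_n-f^*(X_n)\big)^2\to0.$$

*Consequently $\mathbb P[\hat Y_n\ne Y_n]\to L^*$.*

*Remark.* Heuristically, $\mathbf G_{TT}$ resembles $\mathbf K_{TT}$ plus a diagonal matrix of order $\tau$, which acts as a ridge penalty. Condition (1.2) says that this penalty neither vanishes nor overwhelms the $m$ observations.

We will construct a vector $w^\sharp$ that reproduces the label noise on $T$ and has little effect elsewhere. A primal and a dual bound show that $\hat w-w^\sharp$ is short. The following lemma, proved in the Appendix, then transfers the behavior of this short vector from $T$ to the whole graph.

**Lemma 4.2.** *Let $(V_i,\omega_i)_{i\le n}$ be exchangeable, with $V_i\in\mathbb R^d$, and let $m\le n/2$. Let $\psi(t,\omega)$ be 1-Lipschitz in $t$, with $|\psi(0,\omega)|\le1$. Then for each $R>0$,*

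$$\mathbb E\sup_{\|w\|\le R}\Big|\frac1m\sum_{i\le m}\psi(\langle w,V_i\rangle,\omega_i)-\frac1n\sum_{i\le n}\psi(\langle w,V_i\rangle,\omega_i)\Big|\le\frac{4R\,(\mathbb E\|V_1\|^2)^{1/2}+2}{\sqrt m}.$$

For the rest of this section we assume the hypotheses of Theorem 4.1, and constants may also depend on a positive lower bound for $\tau$. Theorem 3.1 applies by (2.1). Put

$$r=\lfloor m^{1/4}\rfloor,\qquad\varepsilon=1/\log m,\qquad f_i=f^*(X_i),\qquad\xi_i=Y_i-f_i.$$

Let $\mathcal F$ be the $\sigma$-field generated by the $X_i$, $\mathbf A$ and $\mathbf Z$. Given $\mathcal F$, the $\xi_i$ are independent and centered, with variances $1-f_i^2$.

Write $\mathbf Z=\mathbf Z^{(1)}+\mathbf Z^{(2)}+\mathbf Z^{(3)}$. The three terms retain, respectively, the columns with $k\le\min\{r,s\}$, with $r<k\le s$, and with $k>s$. Let $\mathbf H=\mathbf Z^{(3)}\mathbf Z^{(3)\top}$, and let $\boldsymbol\Delta$ be the off-diagonal part of $\mathbf H_{TT}$. By Weyl's inequality and (2.1),

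$$\|\mathbf Z^{(2)}\|_F^2\le2C_0n\alpha_r,\qquad\|\mathbf H\|\le2C_0\sqrt n,\qquad\|\mathbf H\|_F^2\le4C_0^2nd.$$

Exchangeability and (2.2) now give

$$\|\mathbf Z_T^{(2)}\|_F^2=o_P(m),\qquad\|\boldsymbol\Delta\|_F^2=O_P(m^2d/n)=o_P(m\tau^2),\qquad\mathbb E\|Z_1\|^2\le C\tau.\tag{4.1}$$

Define the $\mathcal F$-measurable set

$$S=\{i\in T:\ |f_i|\le1-\varepsilon,\ \ \mathbf H_{ii}\ge c_*\tau/2,\ \ \|Z_i\|^2\le\tau/\varepsilon\}.$$

Let $\beta_i=\xi_i/\mathbf H_{ii}$ on $S$ and $\beta_i=0$ on $T\setminus S$, and put $w^\sharp=\mathbf Z_T^{(3)\top}\beta$. Since $Y_i\xi_i=1-Y_if_i$,

$$\varepsilon^2/\tau\le Y_i\beta_i\le C/\tau\qquad(i\in S).\tag{4.2}$$

**Proposition 4.3.** *We have*

$$\|\mathbf Z_Tw^\sharp-\xi_T\|^2=o_P(m),\qquad\|w^\sharp\|^2=\beta^\top Y_T+o_P(m/\tau)=O_P(m/\tau),\qquad\|\mathbf Zw^\sharp\|^2=o_P(n).$$

*Proof.* Let $S_0=\{i\in T:\mathbf H_{ii}<c_*\tau/2\}$. Let $\mathbf Q$ project onto the vectors that are supported on $S_0$ and orthogonal to the columns of $\mathbf Z_T^{(1)}$. Its rank $\varrho$ is at least $|S_0|-r$. By Theorem 3.1, with high probability

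$$c_*\tau\varrho\le\operatorname{tr}(\mathbf Q\mathbf G_{TT})\le\|\mathbf Z_T^{(2)}\|_F^2+c_*\tau\varrho/2+\sqrt m\,\|\boldsymbol\Delta\|_F.$$

Hence $|S_0|=o_P(m)$ by (4.1). By Markov's inequality, only $O_P(\varepsilon m)$ labeled vertices have $\|Z_i\|^2>\tau/\varepsilon$. When $|f_i|>1-\varepsilon$, the conditional variance of $\xi_i$ is at most $2\varepsilon$. Therefore $\sum_{i\in T\setminus S}\xi_i^2=o_P(m)$.

Now $\mathbf Z_Tw^\sharp=\mathbf H_{TT}\beta=\xi_T\mathbf 1_S+\boldsymbol\Delta\beta$, and

$$\mathbb E\big[\|\boldsymbol\Delta\beta\|^2\mid\mathcal F\big]\le C\tau^{-2}\|\boldsymbol\Delta\|_F^2=o_P(m).$$

This proves the first claim. It follows that $\|w^\sharp\|^2=\beta^\top\mathbf H_{TT}\beta=\beta^\top\xi_T+o_P(m/\tau)$. The second claim holds because $\beta^\top f_T=O_P(\sqrt m/\tau)$. Finally, $\|\mathbf Zw^\sharp\|^2\le\|\mathbf H\|\,\|w^\sharp\|^2=O_P(nm/d)$. ∎

**Proposition 4.4.** *We have $\|\hat w-w^\sharp\|^2=o_P(m/\tau)$.*

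*Proof. Primal bound.* The operator $\mathscr K$ has dense range, and $m/\tau\to\infty$. We can therefore choose bounded functions $h_n$ with $\mathscr Kh_n\to f^*$ in $L^2(F)$ and $\|h_n\|_\infty^2=o(m/\tau)$. In particular, $\|h_n\|_\infty^2=o(n)$. Let $h=(h_n(X_i))_{i\le n}$ and $w^\circ=\mathbf Z^\top h/n$. Then $\|w^\circ\|\le\|h_n\|_\infty$ and $\mathbf Zw^\circ=\mathbf Gh/n$.

On $\Omega$, (2.2) gives $\|(\mathbf G-\mathbf K)h/n\|\le C\|h_n\|_\infty$. A variance computation gives

$$\mathbb E\big((\mathbf Kh/n)_i-\mathscr Kh_n(X_i)\big)^2\le C\|h_n\|_\infty^2/n.$$

Thus $\mathbb E[\mathbf 1_\Omega\|\mathbf Zw^\circ-f\|^2]=o(n)$, and by exchangeability $\|\mathbf Z_Tw^\circ-f_T\|^2=o_P(m)$.

Together with Proposition 4.3, this yields $\|Y_T-\mathbf Z_T(w^\sharp+w^\circ)\|^2=o_P(m)$. By (3.1), a correction of squared norm $o_P(m/\tau)$ turns $w^\sharp+w^\circ$ into an exact solution of $\mathbf Z_Tw=Y_T$. Such a solution is feasible for every $\nu$, so

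$$\|\hat w\|^2\le\|w^\sharp\|^2+o_P(m/\tau).\tag{4.3}$$

*Dual bound.* We approximate $w^\sharp$ by a nonnegative combination of the vectors $Y_iZ_i$. Set the rows of $\mathbf Z_T^{(1)}$ outside $S$ to zero, and let $\mathbf P$ project onto the span of the resulting columns. Put $\gamma=\mathbf P\beta$. Then $\gamma$ is supported on $S$ and $\mathbf Z_T^{(1)\top}(\beta-\gamma)=0$. Since $\mathbf P$ is $\mathcal F$-measurable and has rank at most $r$, we have $\|\gamma\|^2=O_P(r/\tau^2)$.

Let $\gamma'_i=\gamma_i\mathbf 1\{|\gamma_i|>\varepsilon^2/\tau\}$ and $\beta'=\beta-\gamma+\gamma'$. By (4.2), $Y_i\beta'_i\ge0$ for all $i\in T$. Also,

$$\mathbf Z_T^\top\beta'-w^\sharp=\mathbf Z_T^{(2)\top}(\mathbf I-\mathbf P)\beta-\mathbf Z_T^{(3)\top}\gamma+\mathbf Z_T^\top\gamma'.$$

Each term on the right has norm $o_P(\sqrt{m/\tau})$, because

$$\begin{aligned}
\mathbb E\big[\|\mathbf Z_T^{(2)\top}(\mathbf I-\mathbf P)\beta\|^2\mid\mathcal F\big]&\le C\tau^{-2}\|\mathbf Z_T^{(2)}\|_F^2=o_P(m/\tau),\\
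\|\mathbf Z_T^{(3)\top}\gamma\|^2&\le(\tau/\varepsilon+\|\boldsymbol\Delta\|_F)\|\gamma\|^2=O_P(r\sqrt m/\tau),\\
\|\mathbf Z_T^\top\gamma'\|&\le\sqrt{\tau/\varepsilon}\,\|\gamma'\|_1\le\tau^{3/2}\varepsilon^{-5/2}\|\gamma\|^2=O_P(r\varepsilon^{-5/2}\tau^{-1/2}).
\end{aligned}$$

The constraints $Y_i\hat f_i\ge1$ give

$$\langle\hat w,\mathbf Z_T^\top\beta'\rangle=\sum_{i\in T}(Y_i\beta'_i)(Y_i\hat f_i)\ge\beta'^\top Y_T\ge\beta^\top Y_T-\sqrt m\,\|\gamma\|.$$

By Proposition 4.3 and (4.3), it follows that $\langle\hat w,w^\sharp\rangle\ge\|w^\sharp\|^2-o_P(m/\tau)$. Expanding $\|\hat w-w^\sharp\|^2$ and using (4.3) again completes the proof. ∎

*Proof of Theorem 4.1.* Feasibility follows from (3.1). Let $v=\hat w-w^\sharp$ and $\psi_i(t)=(Y_i(f_i-t))_+$. For $i\in T$, the constraint $Y_i\hat f_i\ge1$ implies

$$Y_i(f_i-\langle v,Z_i\rangle)\le Y_i(\langle w^\sharp,Z_i\rangle-\xi_i).$$

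Proposition 4.3 therefore gives $m^{-1}\sum_{i\in T}\psi_i(\langle v,Z_i\rangle)=o_P(1)$.

By Proposition 4.4, there are deterministic $R_n=o(\sqrt{m/\tau})$ such that $\|v\|\le R_n$ with high probability. Lemma 4.2 and (4.1) then give $n^{-1}\sum_{i\le n}\psi_i(\langle v,Z_i\rangle)=o_P(1)$. Since $\|\mathbf Zw^\sharp\|^2=o_P(n)$, we also have $n^{-1}\sum_{i\le n}\psi_i(\hat f_i)=o_P(1)$.

Now $\psi_i(\bar f_i)\le\min\{\psi_i(\hat f_i),2\}$, and the unlabeled vertices are exchangeable. Hence $\mathbb E\psi_n(\bar f_n)\to0$. On the other hand,

$$\mathbb E[\psi_n(\bar f_n)\mid\mathcal F,Y_T]=\frac{1+f_n}2(f_n-\bar f_n)_++\frac{1-f_n}2(\bar f_n-f_n)_+\ge\frac12(\bar f_n-f_n)^2.$$

This proves convergence in mean square. The excess probability of error is at most $\mathbb E|\bar f_n-f_n|$, so it tends to zero. ∎

## 5. Necessity of the two conditions

The next two propositions complete the proof of Theorem 1.1. When $d$ is too large, the classifier ignores rare classes.

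**Proposition 5.1.** *Assume (1.1) and $\limsup\tau/m>0$. Let $\kappa$ be any link function as in Section 2, on a space with at least two points. Then Algorithm 1 is inconsistent for some distribution with $L^*=0$.*

*Proof.* Pass to a subsequence on which $\tau\ge tm$ for some $t>0$. Constants may depend on $\theta$ and $t$. Let $(X,Y)$ equal $(x_-,-1)$ with probability $p$ and $(x_+,1)$ otherwise, where $x_-\ne x_+$. Then $s\le2$, so Theorem 3.1 applies.

Write $\hat w=\mathbf Z_T^\top\hat\beta$ and $W=\|\hat w\|^2$. Let $w_1$ solve $\mathbf Z_Tw_1=Y_T$. Since $\hat w$ is the point of least norm in a convex set containing $w_1$,

$$c_*\tau\|\hat\beta\|^2\le W\le\langle\hat w,w_1\rangle=\hat\beta^\top Y_T.$$

Summing the constraints gives $W\ge m^2/\|\mathbf Z_T^\top Y_T\|^2$. Exchangeability and $\|\mathbf G\|\le n-1$ give $\mathbb E[Y_1Y_2\mathbf G_{12}]\le1$. So by (2.2),

$$\mathbb E\|\mathbf Z_T^\top Y_T\|^2\le m(1+C_0\tau)+m^2\le Cm\tau.$$

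With probability at least $\frac12-o(1)$ we therefore have $W\ge cm/\tau$, and hence $\sqrt m\,\|\hat\beta\|\le CW$. These constants do not depend on $p$.

Let $\Sigma_\pm$ be the sum of the $\hat\beta_i$ with $Y_i=\pm1$. Then $\Sigma_+-\Sigma_-\ge W$. With high probability at most $2pm$ labels are negative, so $|\Sigma_-|\le C\sqrt p\,W$. For a small enough fixed $p$, every vertex $j$ satisfies

$$\sum_{i\in T}\mathbf K_{ji}\hat\beta_i=\kappa(X_j,x_+)\Sigma_++\kappa(X_j,x_-)\Sigma_-\ge\theta W-2|\Sigma_-|\ge\theta W/2.$$

By (2.2), the squared distance from this vector to $\hat f$ is at most $Cn\|\hat\beta\|^2\le CnW^2/m$. Thus all but $O(n/m)$ vertices are assigned to class $+1$. The probability of error is at least $p/2-o(1)$. ∎

When $d$ is too small, a rough link function makes it cheaper to fit the label noise with the feature map than with the edge noise.

**Proposition 5.2.** *Assume (1.1) and $\liminf\tau=0$. There are a universal kernel with values in $[\frac14,\frac34]$ and a distribution $F_{X,Y}$ for which Algorithm 1 is inconsistent.*

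*Proof. Construction.* Let $X$ be uniform on $\mathcal X=\{0,1\}^{\mathbb N}$. Let $Y$ be independent of $X$, with $\mathbb P[Y=-1]=1/4$. Let $L\ge100$ be an absolute constant, fixed below.

Starting from $\sigma_1=1/4$, choose $n_k$ and $b_k$ inductively, both strictly increasing, so that

$$\tau_{n_k}\le\sigma_k/k,\qquad Lm_{n_k}\le2^{b_k}<2Lm_{n_k},$$

and put $\sigma_{k+1}=\min\{\sigma_k/2,\,1/(2n_k)\}$. Define

$$\kappa(x,x')=\tfrac14+\sum_{k\ge1}\sigma_k\mathbf 1\{x\text{ and }x'\text{ share their first }b_k\text{ digits}\}.$$

Its reproducing kernel Hilbert space contains all locally constant functions, so $\kappa$ is universal.

Take $n=n_k$ and $\sigma=\sigma_k$, and group the vertices into *cells* by their first $b_k$ digits. Here $d=o(\sqrt n)$, so (1.1) gives $m/d=o(\log^{-3}n)$. By binomial tail bounds, with high probability every cell contains at least $n/(4Lm)$ vertices, of which at most $\log n$ are labeled. Call a labeled vertex *solitary* if its cell contains no other. The expected number of nonsolitary labeled vertices is at most $m/L$. So with probability at least $9/10$ there are at most $10m/L$ of them.

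Let $\mathbf P$ project onto the vectors that are constant on cells. Let $\mathbf K_0$ be $\mathbf K$ with the terms after the $k$th omitted. Then

$$\|\mathbf K-\mathbf K_0\|\le1,\qquad\mathbf K_0=\mathbf P\mathbf K_0\mathbf P\succeq\frac{\sigma n}{4Lm}\mathbf P.$$

In particular $s\le2Lm=o(d)$. So Theorem 3.1 applies, and $\|\mathbf G-\mathbf K_0\|\le4C_0\sqrt n$ on $\Omega$.

*A short interpolant.* Let $h\in\mathbb R^n$ equal $Y_i$ on the cell of each solitary vertex $i$, and zero elsewhere. Let $g$ be the solution of $\mathbf K_0g=h$ that is constant on cells, so that $\|g\|\le4Lm/(\sigma\sqrt n)$. Put $w^\circ=\mathbf Z^\top g$ and $e=\mathbf Zw^\circ-h=(\mathbf G-\mathbf K_0)g$. On $\Omega$,

$$\frac{\|e\|^2}n\le CL^2\Big(\frac md\cdot\frac\tau\sigma\Big)^2=o(1/\log n),\qquad\|w^\circ\|^2=g^\top(h+e)=O(m/\sigma)=o(m/\tau).$$

Condition on the labels and the cells. The law of $\mathbf 1_\Omega e$ is invariant under permutations within cells, and the labeled fraction of each cell is at most $4Lm\log n/n$. Hence $\|e_T\|^2=o_P(m)$. Correcting $w^\circ$ by (3.1), we find that with probability at least $9/10-o(1)$,

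$$\|\hat w\|^2\le R^2:=\frac{11m}{Lc_*\tau}.$$

*Short interpolants copy the noise.* The matrix $\mathbf V=(\mathbf I-\mathbf P)\mathbf Z$ has exchangeable rows, and

$$\mathbf V\mathbf V^\top=(\mathbf I-\mathbf P)(\mathbf G-\mathbf K_0)(\mathbf I-\mathbf P).$$

Thus $\|\mathbf V\|^2\le4C_0\sqrt n$ and, since $\mathbf V$ has $d$ columns, $\mathbb E\|V_1\|^2\le4C_0\tau$. For $\|w\|\le R$ we get $\|\mathbf Vw\|^2=O(nm/d)=o(n)$. Lemma 4.2 with $\psi(t)=|t|$ gives

$$\mathbb E\sup_{\|w\|\le R}\frac1m\sum_{i\in T}|\langle w,V_i\rangle|\le\frac C{\sqrt L}+o(1),$$

where $C$ is absolute. Fix $L$ so that $C/\sqrt L\le10^{-3}$.

With probability at least $4/5-o(1)$, the preceding events hold and at most $m/50$ labeled vertices have $|\langle\hat w,V_i\rangle|\ge1/2$. After discarding these and the nonsolitary vertices, at least $m/4-m/10-m/50-o(m)\ge m/8$ vertices with label $-1$ remain. For each of them, $(\mathbf P\hat f)_i=\hat f_i-\langle\hat w,V_i\rangle\le-1/2$.

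Their cells contain at least $n/(32L)$ vertices. Since $\|\hat f-\mathbf P\hat f\|^2=o(n)$, all but $o(n)$ of these are assigned to class $-1$. Therefore

$$\mathbb P[\hat Y_n\ne Y_n]=\tfrac14+\tfrac12\mathbb P[\hat Y_n=-1]\ge L^*+\frac1{80L}-o(1).\qquad∎$$

## 6. Conclusions

The surplus eigenvectors of a latent position graph spoil the embedding as an estimate of the feature map, but they regularize a linear classifier trained on it. In the range (1.1), they provide the right amount of regularization for all universal link functions with values in $(0,1)$ exactly when (1.2) holds. The dimension can then be fixed from $m$ and $n$ alone, and no norm constraint is needed.

Three questions remain open. First, the logarithm in (1.1) comes from the net in Section 3, and we do not know whether $m=o(d)$ suffices. The two conditions coincide when $d\asymp n$. Second, the kernel in Proposition 5.2 is built from the sequence $(m_n,d_n)$, and a given smooth kernel may allow dimensions well below $\sqrt n$. Third, Lemma 3.2 weakens as the edge probabilities tend to zero, so a sharp result for sparse graphs would need a further argument.

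## Appendix: Additional proofs

*Proof of Lemma 3.2.* We follow the distance estimate of Tao and Vu [22]. The function $g(b)=(\sum_k\langle v_k,b\rangle^2)^{1/2}$ is convex and 1-Lipschitz, and $\mathbb Eg^2\ge\theta N/2$. For such functions of independent $[0,1]$-valued variables, Talagrand's inequality [6, Corollary 4.10] states that $\mathbb P[|g-\operatorname{med}g|\ge t]\le4e^{-t^2/4}$. Integrating gives $\mathbb E(g-\operatorname{med}g)^2\le16$, so $\operatorname{med}g\ge\sqrt{\theta N/2}-4$. A second application of the inequality proves the lemma. ∎

*Proof of Proposition 3.3.* (a) We work on $\Omega$. Since $N>s$ for large $n$, interlacing and Weyl's inequality give $\mu_N\le2C_0\sqrt n$.

Every off-diagonal entry of $\mathbf E'$ has modulus at least $\theta$. Hence

$$\sum_k|\lambda_k(\mathbf E')|\ge\|\mathbf E'\|_F^2/\|\mathbf E'\|\ge cn^{3/2}.$$

As $\operatorname{tr}\mathbf E'\ge-n$, the positive eigenvalues sum to at least $c'n^{3/2}$, where we may take $c'\le1$. Those below $c'\sqrt n/2$ contribute at most half of this amount. So at least $c'n/(2C_0)$ eigenvalues are at least $c'\sqrt n/2$. Because $\mathbf A'\succeq\mathbf E'$, we get $\mu_{3N}\ge c_1\sqrt n$ with $c_1=c'/(2C_0)$.

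For the spacing we use the density-of-states argument of Erdős, Schlein and Yau [4]. Delete row and column $i$ from $\mathbf A'$, obtaining $\mathbf A''$, and let $b$ be the deleted column without its diagonal entry. By interlacing, the eigenvalues of $\mathbf A''$ with indices $2N,\dots,3N-1$ lie in $[\mu_{3N},\mu_{2N}]$. By Lemma 3.2 and $N/\log n\to\infty$, with high probability the projection of $b$ on their eigenvectors has squared norm at least $\theta N/8$, for every $i$.

Let $\eta>\mu_{2N}-\mu_{3N}$ and $z=\mu_{3N}+\mathrm i\eta$. Then $\operatorname{Im}b^\top(\mathbf A''-z)^{-1}b\ge\theta N/(16\eta)$. The Schur complement formula gives $|(\mathbf A'-z)^{-1}_{ii}|\le16\eta/(\theta N)$. Therefore

$$\frac N{2\eta}\le\operatorname{Im}\operatorname{tr}(\mathbf A'-z)^{-1}\le\frac{16n\eta}{\theta N}.$$

Letting $\eta$ decrease to $\mu_{2N}-\mu_{3N}$ gives $\mu_{2N}-\mu_{3N}\ge N\sqrt{\theta/(32n)}\ge c_2\tau$.

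(b) Let $u$ be a unit vector in the range of $\mathbf U$, extended by zero on $T$. Then $\mathbf B^\top u=(\mathbf Eu)_T+(\mathbf Ku)_T$, and the first term has norm at most $C_0\sqrt n$. By (a), $\|\mathbf K'u\|\le3C_0\sqrt n$. So $\phi=\sum_iu_i\Phi(X_i)$ satisfies $\|\phi\|^2=u^\top\mathbf K'u\le3C_0\sqrt n$.

The operator

$$\Gamma=\sum_{i\in T}\Phi(X_i)\otimes\Phi(X_i)-\frac m{n-m}\sum_{i\notin T}\Phi(X_i)\otimes\Phi(X_i)$$

has mean zero, and $\mathbb E\|\Gamma\|_{\mathrm{HS}}^2\le2m$ by independence. Since $(\mathbf Ku)_i=\langle\Phi(X_i),\phi\rangle$, we have, uniformly in $u$,

$$\|(\mathbf Ku)_T\|^2=\frac m{n-m}\|\mathbf K'u\|^2+\langle\phi,\Gamma\phi\rangle=O_P(n).\qquad∎$$

*Proof of Lemma 4.2.* Write $\psi_i(w)=\psi(\langle w,V_i\rangle,\omega_i)$. The difference to be bounded is $1-m/n$ times the difference between the averages over $T$ and over its complement. The latter average is the mean of the averages over all $m$-element subsets of the complement. By Jensen's inequality and exchangeability, the left side of the lemma is therefore at most

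$$\frac1m\,\mathbb E\sup_{\|w\|\le R}\Big|\sum_{i\le m}\big(\psi_i(w)-\psi_{m+i}(w)\big)\Big|.$$

Swapping $i$ with $m+i$ preserves the joint law. So this is at most $(2/m)\,\mathbb E\sup_w|\sum_{i\le m}\varsigma_i\psi_i(w)|$, where the $\varsigma_i$ are independent random signs. We have $\mathbb E|\sum_i\varsigma_i\psi_i(0)|\le\sqrt m$. The contraction principle [7, Theorem 4.12] gives

$$\mathbb E\sup_{\|w\|\le R}\Big|\sum_{i\le m}\varsigma_i\big(\psi_i(w)-\psi_i(0)\big)\Big|\le2R\,\mathbb E\Big\|\sum_{i\le m}\varsigma_iV_i\Big\|\le2R\sqrt{m\,\mathbb E\|V_1\|^2}.$$

Adding the two bounds proves the lemma. ∎
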